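\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nmin}{\nu_{\min}}
\newcommand{\nmax}{\nu_{\max}}

\title{Momentum Residuals in Trajectory Norm:\\ A Short Convergence Proof for RADAR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive momentum methods are usually analyzed one iteration at a time, through a recursion for the expected squared error of the momentum. Ren et al.\ prove the convergence of their optimizer RADAR in this way, with a three-term Lyapunov function. We give a shorter proof that is deterministic until its last step. In the Euclidean norm of the whole trajectory, the triangle inequality bounds the momentum residual by the steps taken and the gradient errors, and the descent inequality pays for the steps. The resulting bound holds for arbitrary gradient errors under one explicit step-size condition, which is weaker than the original stable regime. Its expectation gives the convergence theorem for RADAR.
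\end{abstract}

\section{Introduction}

Many deep learning optimizers combine momentum~\cite{polyak} with adaptive preconditioning~\cite{adam}. Two features complicate their analysis: the update direction lags behind the gradient, and the preconditioner depends on the current noise. RADAR, introduced by Ren et al.~\cite{ren}, adds a gradient-difference term to the momentum and a residual correction to the parameter update. The main theorem of that paper~\cite[Theorem~2]{ren} bounds the average squared gradient norm by an $O(1/T)$ term and a mini-batch variance term.

The usual route to such a bound is a one-step variance recursion. Guo et al.~\cite{guo} analyze Adam-type methods with bounded preconditioners by combining a descent inequality with the moving-average recursion of Wang et al.~\cite{wang}. Jiang et al.~\cite{uadam} extend this approach to convex combinations of momentum and gradient, which include Nesterov-type momentum as used in Adan~\cite{adan}. Theirs is the closest analysis we know that precedes~\cite{ren}. For RADAR itself, Ren et al.\ estimate the second moments of the gradient differences, the momentum error and the parameter displacement, and then balance these estimates in a Lyapunov function.

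Control theory suggests a different way to keep the accounts. A small-gain argument compares the norms of entire sequences and does not require anything to decrease at each iteration. Such arguments have been applied to first-order methods~\cite{hu}, distributed gradient tracking~\cite{nedic} and inexact gradient oracles~\cite{han}.

We apply this idea to the difference between the \emph{stochastic} gradient and the update direction of RADAR. That difference obeys a contractive linear recursion, so its norm can be bounded without expanding a square or taking a conditional expectation. The only other ingredient is the polarized descent inequality found in~\cite[Lemma~2]{page} and~\cite[Lemma~5]{guo}, which we rederive. Both tools are known. What we add is the following.
\begin{itemize}
\item We prove a stationarity bound for RADAR on every sample path. The proof needs no Lyapunov function, variance recursion or upper estimate of the displacement.
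\item We deduce the theorem of Ren et al.\ throughout their stable regime, and beyond it. Our step-size condition does not involve the lower bound on the preconditioner.
\item As a supplement, we show that the method also yields the particular constants that the original proof produces.
\end{itemize}

\section{Preliminaries}

The objective is $\cL(\theta)=\frac1N\sum_{i=1}^N l(\theta,\xi_i)$, where $\theta\in\mathbb{R}^d$. Fix a starting point $\theta_0$, batch sizes $B_k$, and parameters
\[
\eta,\delta>0,\qquad \ell,\gamma\ge0,\qquad \beta_1,\beta_2\in[0,1),\qquad \zeta\in(0,1].
\]
Let $g_k$ be the average of $\nabla l(\theta_k,\xi)$ over a mini-batch of $B_k$ samples. Starting from $m_0=v_0=g_{-1}=0$, RADAR~\cite[Algorithm~2]{ren} iterates
\begin{align}
m_{k+1}&=\beta_1m_k+(1-\beta_1)g_k+\gamma(g_k-g_{k-1}),\label{eq:m}\\
v_{k+1}&=\beta_2v_k+(1-\beta_2)g_k^2,\qquad
R_{k+1}=\mathrm{Diag}\bigl(\sqrt{\delta^2v_{k+1}+\zeta}\bigr),\notag\\
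\theta_{k+1}&=\theta_k-\eta R_{k+1}^{-1}m_{k+1}-\ell R_{k+1}^{-1}(g_k-m_{k+1}),\label{eq:theta}
\end{align}
with squares and roots taken coordinate-wise. We denote the true gradients, the gradient errors and the steps by
\[
G_k:=\nabla\cL(\theta_k),\qquad \varepsilon_k:=G_k-g_k,\qquad s_k:=\theta_{k+1}-\theta_k .
\]
A sequence $(x_0,x_1,\ldots)$ is written simply as $x$. Its \emph{trajectory norm} and its \emph{delay} are
\[
\|x\|_T:=\Bigl(\sum_{k=0}^{T-1}\|x_k\|^2\Bigr)^{1/2},
\qquad
Sx:=(0,x_0,x_1,\ldots).
\]
Thus $\|\cdot\|_T$ satisfies the triangle inequality, and $\|Sx\|_T\le\|x\|_T$.

\section{Residual Correction as a Contractive Recursion}
\label{sec:recursion}

The two corrections in RADAR can be handled together. Write \eqref{eq:theta} as
\begin{equation}
s_k=-\eta R_{k+1}^{-1}u_k,
\qquad
u_k:=g_k-z_k,
\qquad
z_k:=(1-\ell/\eta)(g_k-m_{k+1}).
\label{eq:u}
\end{equation}
We call $u$ the update direction and $z$ the residual. Subtracting \eqref{eq:m} from $g_k$ gives
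\[
g_k-m_{k+1}=\beta_1(g_{k-1}-m_k)+(\beta_1-\gamma)(g_k-g_{k-1}).
\]
Since $m_0=g_{-1}=0$, multiplying by $1-\ell/\eta$ yields the identity of sequences
\begin{equation}
z=\beta_1Sz+a\,(g-Sg),
\qquad
a:=(1-\ell/\eta)(\beta_1-\gamma).
\label{eq:z}
\end{equation}
In particular, $\ell$ and $\gamma$ affect the iterates only through $a$. For $\beta_1>0$, the direction $u$ is the quasi-hyperbolic momentum of Ma and Yarats~\cite{qhm} with mixing weight $a/\beta_1$, which may be negative here.

\section{Convergence of RADAR}

\subsection{Assumptions and the Stable Regime}

We work under the three assumptions of~\cite{ren}.

\begin{assumption}[Smooth losses]
\label{ass:smooth}
Each $\nabla l(\cdot,\xi)$, and hence $\nabla\cL$, is $L$-Lipschitz with $L>0$. Also $\cL\ge\cL_*>-\infty$.
\end{assumption}

\begin{assumption}[Sampling]
\label{ass:noise}
Samples are independent. At each $\theta$, the vector $\nabla l(\theta,\xi)-\nabla\cL(\theta)$ has mean zero and expected squared norm at most $\sigma^2$.
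\end{assumption}

\begin{assumption}[Bounded preconditioner]
\label{ass:geometry}
For some $0<\nmin\le\nmax<\infty$, all eigenvalues of every $R_k^{-1}$ lie in $[\nmin,\nmax]$.
\end{assumption}

The \emph{stable regime} of~\cite[Appendix~A.4]{ren} requires $\ell\le\eta$ and the existence of $\tau,c_1,c_2>0$ with $c_2\ge c_1C_\theta$, $\bar d_1>0$ and $\bar d_2>0$. Here $\beta_1>0$ and
\begin{align*}
C_r&:=\frac1{(1+\tau)\beta_1^2}-1,
&\bar d_1&:=c_1C_r-\frac{(\eta-\ell)\nmax}2-3\Bigl(c_2+\frac L2\Bigr)(\eta-\ell)^2\nmax^2,\\
C_\theta&:=\frac{6(\beta_1-\gamma)^2L^2}{\tau\beta_1^2},
&\bar d_2&:=\frac{\eta\nmin}2-3\Bigl(c_2+\frac L2\Bigr)\eta^2\nmax^2 .
\end{align*}
The theorem of Ren et al.\ asserts that in this regime there are constants $d_2,C_v>0$ for which
\begin{equation}
R(T):=\frac1T\,\E\|G\|_T^2
\le
\frac{\E V_0-\cL_*}{d_2T}
+\frac{C_v\sigma^2}{d_2T}\sum_{k=0}^{T-1}\Bigl(\frac1{B_k}+\frac1{B_{k-1}}\Bigr),
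\label{eq:target}
\end{equation}
where $B_{-1}:=B_0$ and
\[
V_k:=\cL(\theta_k)+c_1\|r_k\|^2+c_2\|\theta_k-\theta_{k-1}\|^2,
\qquad
r_k:=\nabla\cL(\theta_{k-1})-m_k .
\]
The point $\theta_{-1}$ in $V_0$ is left unspecified in~\cite{ren}. Every choice gives $V_0\ge\cL(\theta_0)$.

\subsection{Convergence Analysis}

Our bounds are expressed in terms of
\[
\Delta:=\cL(\theta_0)-\cL_*,
\qquad
\kappa:=\frac{|a|}{1-\beta_1},
\qquad
h:=\eta\nmax L,
\qquad
q:=h+\kappa^2h^2 .
\]
The first two statements are deterministic, and the $g_k$ in them may be arbitrary vectors.

\begin{lemma}[Direction error bound]
\label{lem:error}
Under Assumption~\ref{ass:smooth}, for every $T\ge1$,
\begin{equation}
\|G-u\|_T\le\kappa L\|s\|_T+Z,
\label{eq:error}
\end{equation}
where $Z:=\kappa\|G_0\|+(1+2\kappa)\|\varepsilon\|_T$.
\end{lemma}

The descent inequality contains a negative multiple of $\|s\|_T^2$. When $q<1$, this absorbs the first term of \eqref{eq:error} and leaves only $Z$.

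\begin{theorem}[Pathwise stationarity bound]
\label{thm:path}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:geometry}, if $q<1$, then for every $T\ge1$,
\begin{equation}
\eta\nmin\|G\|_T^2\le2\Delta+\frac{\eta\nmax}{1-q}\,Z^2 .
\label{eq:path}
\end{equation}
\end{theorem}

\begin{theorem}[Convergence of RADAR]
\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:geometry} hold. Every parameter choice in the stable regime satisfies $q<\nmin/(3\nmax)$. Whenever $q<1$, we have for every $T\ge1$
\begin{equation}
R(T)\le\frac{\Delta}{d_2T}+\frac{C_v\sigma^2}{d_2T}\sum_{k=0}^{T-1}\frac1{B_k},
\label{eq:main}
\end{equation}
with
\[
d_2=\frac{(1-q)\eta\nmin}{2(1+2\kappa^2h)},
\qquad
C_v=\frac{\eta\nmax(1+2\kappa)^2}{1+2\kappa^2h}.
\]
In particular, \eqref{eq:target} holds throughout the stable regime, for every choice of $\theta_{-1}$.
\end{theorem}

Thus $R(T)=O(1/T+\sigma^2/B)$ for a constant batch size $B$, and $R(T)=O(1/T)$ if gradients are exact or $\sum_k1/B_k<\infty$. The condition $q<1$ also admits $\beta_1=0$ and $\ell>\eta$. Appendix~\ref{app:proofs} contains the complete proofs. The parameters $\tau,c_1,c_2$ occur there only in the check that the original hypothesis implies ours.

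The constants in Theorem~\ref{thm:main} differ from those computed in the appendix of~\cite{ren}. Appendix~\ref{app:constants} recovers the latter as well, with one missing factor restored, in every case covered by the original argument. Theorem~\ref{thm:main} does not depend on that comparison.

\section{Conclusion}

The convergence of RADAR follows from a linear identity for its residual, the triangle inequality in trajectory norm, and the descent inequality. Randomness enters only through the mean squared error of each mini-batch gradient, so the argument applies equally to biased or correlated errors of the same size. Like the original analysis, ours assumes a uniformly bounded preconditioner and constant coefficients. It does not address how to remove these restrictions.

\appendix

\section{Proofs for the Convergence Analysis}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:error}}

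\begin{proof}
Taking norms in \eqref{eq:z} gives $\|z\|_T\le\beta_1\|z\|_T+|a|\,\|g-Sg\|_T$. Since $g=G-\varepsilon$,
\[
\|z\|_T\le\kappa\|g-Sg\|_T\le\kappa\|G-SG\|_T+2\kappa\|\varepsilon\|_T .
\]
The sequence $G-SG$ starts with $G_0$, and its entry at $k\ge1$ has norm at most $L\|s_{k-1}\|$. Hence $\|G-SG\|_T\le\|G_0\|+L\|s\|_T$. The lemma follows because $G-u=\varepsilon+z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}

\begin{proof}
Fix $k$, and write $P=R_{k+1}^{-1}$ and $\|x\|_P^2=\langle x,Px\rangle$. From $s_k=-\eta Pu_k$ we have $\|s_k\|^2\le\eta^2\nmax\|u_k\|_P^2$. Smoothness and polarization therefore give
\begin{align*}
2\cL(\theta_{k+1})-2\cL(\theta_k)
&\le-2\eta\langle G_k,Pu_k\rangle+L\|s_k\|^2\\
&=\eta\|G_k-u_k\|_P^2-\eta\|G_k\|_P^2-\eta\|u_k\|_P^2+L\|s_k\|^2\\
&\le\eta\nmax\|G_k-u_k\|^2-\eta\nmin\|G_k\|^2-\frac{1-h}{\eta\nmax}\|s_k\|^2 .
\end{align*}
Summing over $k<T$ and using $\cL(\theta_T)\ge\cL_*$ yields
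\[
\eta\nmin\|G\|_T^2+\frac{1-h}{\eta\nmax}\|s\|_T^2\le2\Delta+\eta\nmax\|G-u\|_T^2 .
\]
By \eqref{eq:error} and the inequality $(x+y)^2\le x^2/q+y^2/(1-q)$,
\[
\eta\nmax\|G-u\|_T^2\le\frac{\kappa^2h^2}{q}\cdot\frac{\|s\|_T^2}{\eta\nmax}+\frac{\eta\nmax}{1-q}Z^2 .
\]
Since $\kappa^2h^2/q=1-h/q\le1-h$, the last two displays give \eqref{eq:path}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Suppose $q<1$. Multiply \eqref{eq:path} by $(1-q)/2$ and take expectations to get
\begin{equation}
\frac{(1-q)\eta\nmin}2\,T R(T)\le\Delta+\frac{\eta\nmax}2\,\E Z^2 .
\label{eq:expect}
\end{equation}
Given $\theta_k$, the error $\varepsilon_k$ is an average of $B_k$ independent centered vectors, so $\E\|\varepsilon_k\|^2\le\sigma^2/B_k$. Smoothness gives $\cL_*\le\cL(\theta_0-G_0/L)\le\cL(\theta_0)-\|G_0\|^2/(2L)$, so $\|G_0\|^2\le2L\Delta$. Hence
\[
\E Z^2\le4\kappa^2L\Delta+2(1+2\kappa)^2\sigma^2\sum_{k=0}^{T-1}\frac1{B_k},
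\]
and \eqref{eq:expect} becomes \eqref{eq:main}. This implies \eqref{eq:target} because $\Delta\le\E V_0-\cL_*$.

Now take parameters in the stable regime, and put $\omega:=(\eta-\ell)\nmax/2$. We have $\omega\le c_1C_r$ because $\bar d_1>0$. Also
\[
(1-\beta_1)^2-\tau\beta_1^2C_r=\frac{(1-(1+\tau)\beta_1)^2}{1+\tau}\ge0 .
\]
Together these give
\begin{equation}
\frac{\omega}{(1-\beta_1)^2}\le\frac{c_1}{\tau\beta_1^2}.
\label{eq:omega}
\end{equation}
Since $0\le1-\ell/\eta\le1$, it follows that
\[
c_2\ge c_1C_\theta\ge\frac{6\omega(\beta_1-\gamma)^2L^2}{(1-\beta_1)^2}\ge3\eta\nmax\kappa^2L^2 .
\]
Therefore
\begin{equation}
0<\bar d_2\le\frac\eta2\bigl(\nmin-(3h+18\kappa^2h^2)\nmax\bigr)\le\frac\eta2(\nmin-3q\nmax),
\label{eq:d2}
\end{equation}
which shows that $q<\nmin/(3\nmax)$.
\end{proof}

\section{Additional Results on the Constants}
\label{app:constants}

\subsection{Recovering the Original Constants}

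The proof in~\cite{ren} leads to $d_2=\bar d_2$ and $C_v=\bar C_v$, where
\[
\bar C_v:=c_1C_\varepsilon+\frac{\ell\nmax}2+3\Bigl(c_2+\frac L2\Bigr)\ell^2\nmax^2,
\qquad
C_\varepsilon:=\frac{2\bigl(1+3(\beta_1-\gamma)^2\bigr)}{\tau\beta_1^2}.
\]
Two details of that proof matter here. First, $C_\varepsilon$ is printed there without the factor $\beta_1^{-2}$, which arises when the residual recursion is divided by $(1+\tau)\beta_1^2$. Second, the step $k=0$ applies the mini-batch variance bound at index $-1$. As $g_{-1}=0$, this is a condition on $\theta_{-1}$:
\begin{equation}
\E\|\nabla\cL(\theta_{-1})\|^2\le\sigma^2/B_{-1}.
\label{eq:init}
\end{equation}
Appendix~\ref{app:examples} shows that neither detail can be ignored.

\begin{proposition}
\label{prop:constants}
Let Assumptions~\ref{ass:smooth}--\ref{ass:geometry} hold, with parameters in the stable regime. If \eqref{eq:init} holds, then \eqref{eq:target} holds with $d_2=\bar d_2$ and $C_v=\bar C_v$. If $\gamma\le2\beta_1$, the same is true without \eqref{eq:init}.
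\end{proposition}

\begin{proof}
The derivation of \eqref{eq:expect} works for any $Z\ge0$ satisfying \eqref{eq:error}. We obtain a sharper $Z$ by separating the lag from the initial error and the noise, as in~\cite{cutkosky,liu}. Solving \eqref{eq:z} gives $z=a\sum_{j\ge0}\beta_1^jS^j(g-Sg)$. With $w:=(0,G_1-G_0,G_2-G_1,\ldots)$, this means
\[
G-u=a\sum_{j\ge0}\beta_1^jS^jw+y,
\qquad
y_k:=a\beta_1^kG_0+\sum_{j=0}^kp_j\varepsilon_{k-j},
\]
where $p_0=1-a$ and $p_j=a(1-\beta_1)\beta_1^{j-1}$ for $j\ge1$. The term containing $w$ has trajectory norm at most $\kappa L\|s\|_T$, so we may take $Z=\|y\|_T$. The $\varepsilon_k$ are martingale differences, and hence
\[
\E Z^2\le\frac{a^2\|G_0\|^2}{1-\beta_1^2}+\Gamma\sigma^2\sum_{k=0}^{T-1}\frac1{B_k},
\qquad
\Gamma:=\sum_{j\ge0}p_j^2=(1-a)^2+a^2\,\frac{1-\beta_1}{1+\beta_1}.
\]

It remains to compare coefficients. Write $a=\lambda b$, with $\lambda=1-\ell/\eta\in[0,1]$ and $b=\beta_1-\gamma$. Convexity of $t\mapsto(1-t)^2+t^2$ gives $\Gamma\le1-\lambda+\lambda(2+3b^2)$. By \eqref{eq:omega},
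\[
\frac{\eta\nmax}2\,\Gamma\le\frac{\ell\nmax}2+\omega(2+3b^2)\le\bar C_v .
\]
Moreover $\bar d_2\le(1-q)\eta\nmin/2$ by \eqref{eq:d2}, and $a^2\le\lambda b^2$. Thus \eqref{eq:expect} yields
\begin{equation}
\bar d_2\,TR(T)\le\Delta+J+\bar C_v\sigma^2\sum_{k=0}^{T-1}\frac1{B_k},
\qquad
J:=\frac{\omega b^2\|G_0\|^2}{1-\beta_1^2}.
\label{eq:J}
\end{equation}
Put $D=\|\theta_0-\theta_{-1}\|$. Since $r_0=\nabla\cL(\theta_{-1})$, we have $\|G_0\|\le\|r_0\|+LD$. If \eqref{eq:init} holds, then \eqref{eq:omega} and $1-\beta_1^2\ge(1-\beta_1)^2$ give
\[
J\le\frac{2c_1b^2}{\tau\beta_1^2}\,\E\bigl(\|r_0\|^2+L^2D^2\bigr)\le\frac{\bar C_v\sigma^2}{B_{-1}}+c_2\,\E D^2 .
\]
If instead $\gamma\le2\beta_1$, then $b^2\le\beta_1^2$. Using $\omega\le c_1C_r\le c_1(1-\beta_1^2)/((1+\tau)\beta_1^2)$, we get
\[
J\le\frac{c_1b^2\|G_0\|^2}{(1+\tau)\beta_1^2}
\le\frac{c_1b^2}{\beta_1^2}\Bigl(\|r_0\|^2+\frac{L^2D^2}\tau\Bigr)
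\le c_1\|r_0\|^2+c_2D^2 .
\]
In either case \eqref{eq:J} implies \eqref{eq:target}.
\end{proof}

\subsection{Two Examples}
\label{app:examples}

Both examples use $\cL(\theta)=\sqrt{1+\theta^2}$ on $\mathbb{R}$, with $\theta_{-1}=\theta_0=1$, $\ell=0$ and $L=\delta=\zeta=\tau=1$. All sample gradients will be bounded by $3$, so Assumption~\ref{ass:geometry} holds with $\nmin=1/4$ and $\nmax=1$.

\paragraph{The printed value of $C_\varepsilon$.}
Let $l(\theta,\xi)=\cL(\theta)+\xi\theta$ with $\xi=\pm2$ equally likely, and take $B_k=1$ and $\gamma=\beta_1$. Then $u=g$, so the iterates do not depend on $\beta_1$. As $|g_k|\ge1$, each step has length at least $\eta/4$. One of any two consecutive iterates therefore has $|\theta|\ge\eta/8$, and so $\liminf_T R(T)>0$. Take $c_1=\beta_1$ and $c_2=1$, and fix $\eta$ with $\bar d_2>0$. These parameters are stable for all small $\beta_1$. Without the factor $\beta_1^{-2}$ we would have $\bar C_v=2\beta_1$, and letting $\beta_1\to0$ in \eqref{eq:target} would force $R(T)\to0$, a contradiction.

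\paragraph{The condition at index $-1$.}
Use exact gradients, with $\beta_1=1/2$, $\gamma=5/2$, $c_1=1$ and $c_2=C_\theta$. These parameters are stable for small $\eta$. Here $r_0=G_0$, $r_1=-2G_0$ and $G_0^2=1/2$, so
\[
V_1-V_0\ge1-\sqrt2+\tfrac32>0
\]
although $\sigma=0$. Hence the drift bound~\cite[Lemma~1]{ren}, which supplies the original constants, can fail when neither hypothesis of Proposition~\ref{prop:constants} holds. In that case we claim \eqref{eq:target} with the constants of Theorem~\ref{thm:main} only.

\end{document}
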